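# Solving Nonmonotone Stochastic Linear Complementarity Problems in Polynomial Time from √n log n Randomly Perturbed Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the stochastic linear complementarity problem in which one vector $x\in\mathbb R^n$ must solve $m$ scenario problems at once. Each scenario matrix is assumed to be a common, arbitrary matrix plus independent sub-Gaussian noise in every entry. The noise level is known and may be arbitrarily small. For $m\ge C\log n$, we give a branching Levenberg–Marquardt-type method that, with high probability and simultaneously for all right-hand sides, finds all solutions of a rational instance in time $n^{O(1+n\log^2n/m^2)}$ times a polynomial in the input length. Thus $\sqrt n\log n$ such scenarios give polynomial time without monotonicity, although the problem with one scenario is NP-complete. For Gaussian noise, we construct solvable and unsolvable instances that no polynomial of degree $o(n/m^2)$ separates, so the exponent is tight up to logarithmic factors in the low-degree sense. We also show that two generic scenario matrices leave at most $n+1$ solutions, and that this bound is sharp.

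**Keywords:** stochastic linear complementarity problems; Levenberg–Marquardt-type method; global error bound; polynomial complexity; low-degree polynomials

## 1. Introduction

Let $\Omega=\{\omega_1,\dots,\omega_m\}$ be a sample space whose elements have positive probabilities, and write $M_j=M(\omega_j)\in\mathbb R^{n\times n}$ and $q_j=q(\omega_j)\in\mathbb R^n$. The stochastic linear complementarity problem (SLCP) with finitely many elements asks for $x\in\mathbb R^n$ with

$$x\ge0,\qquad w^j(x):=M_jx+q_j\ge0,\qquad x^Tw^j(x)=0,\qquad j=1,\dots,m.\tag{1}$$

Its solutions are the zeros of the residual

$$r(x)=\max_{i,j}\big|\min\{x_i,w^j_i(x)\}\big|.$$

For $m=1$, (1) is the linear complementarity problem (LCP), which is NP-complete [1]. The standard polynomial bounds for the LCP require a special matrix class, such as monotone matrices or sufficient matrices of bounded handicap [2,3].

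Problem (1) may have no solution, and this has led to the expected value model [4] and the expected residual minimization model [5]. In [6], Chen, Zhang and Fukushima analyzed the latter for a positive semidefinite mean matrix. In [7], Fang, Chen and Fukushima characterized the boundedness of its solution set by a stochastic $R_0$ property. In [8], Xie and Shanbhag obtained convex robust counterparts of monotone problems; their counterparts of general nonmonotone problems are nonconvex.

Zhou and Caccetta [9] and Ma [10] treated (1) directly by semismooth Newton-type methods. Liu, Du and Wang [11] applied a nonsmooth Levenberg–Marquardt-type method to

$$\min_{x,y\ge0}\ \theta(x,y)=\tfrac12\|\Phi(x)\|^2+\tfrac12\sum_{j=1}^m\|w^j(x)-y_j\|^2,\tag{2}$$

where $\Phi(x)=0$ is a least squares reformulation of the mean LCP based on the generalized Fischer–Burmeister function. They proved that accumulation points are stationary. To conclude that such a point solves (1), they assumed monotonicity and that the scenario residuals vanish there.

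In (2), the individual scenarios serve only as extra constraints on the mean problem. The motivation of this paper is to find out whether they can take the place of monotonicity, and how many are needed. Our basic model is

$$M_j=M_0+\sigma G_j,\qquad j=1,\dots,m,\tag{3}$$

where $M_0$ is arbitrary, $\sigma>0$ is known, and all entries of the $G_j$ are independent and uniformly sub-Gaussian, with mean zero and variance one. The vectors $q_j$ are arbitrary and **may be chosen after the matrices**. This order matters: if they were fixed before Gaussian noise was drawn, then for $m\ge2$ there would almost surely be no nonzero solution. We prove the following results.

- Under (3), with high probability, $m\ge\sqrt n\ln n$ scenarios allow all solutions of a rational instance to be found in polynomial time. If there is no solution, the least residual is approximated within an explicit factor (Theorem 2).
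- For $m=o(\sqrt n)$ and small Gaussian noise, polynomials of degree $o(n/m^2)$ cannot separate certain solvable instances from unsolvable ones (Theorem 4). This is a lower bound for polynomial tests, not for all algorithms.
- For almost every pair $(M_1,M_2)$ and all right-hand sides, (1) has at most $n+1$ solutions (Theorem 3). Even so, (2) can have $2^n-n-1$ spurious local minimizers (Example 1).

We are not aware of an earlier polynomial bound for (1) with an unrestricted $M_0$ and $m=o(n)$.

Our reformulation subtracts scenarios instead of averaging them. Put $k=\min\{n,\lfloor m/2\rfloor\}$. For $i\in[n]=\{1,\dots,n\}$, define $A_i\in\mathbb R^{k\times n}$, $b_i\in\mathbb R^k$ and a convex function $f_i$ by

$$(A_ix-b_i)_l=\frac{w_i^{2l}(x)-w_i^{2l-1}(x)}{\sigma\sqrt k},\qquad f_i(x)=\|A_ix-b_i\|.\tag{4}$$

The matrix $M_0$ cancels, and a solution satisfies $f_i(x)=0$ for every $i$ in its unknown support. Guessing $n/k$ indices of the support and solving a linear system would take polynomial time only for $m=\Omega(n)$. We instead find solutions with small support by $\ell_1$ minimization, and those with large support by branching on the equations $f_i=0$. The two ranges meet when $k$ is about $\sqrt n\ln n$.

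Several ideas come from other fields. The $\ell_1$ argument is the standard one for the square-root Lasso [12]. The large-support case is a form of list-decodable regression from batches [13,14]. The guarantee in [13] needs more genuine batches than unknowns, which (4) does not supply. Keeping one candidate per data source, controlling the candidates by a matrix norm, and repeatedly recentering at half the radius follows Charikar, Steinhardt and Valiant [15]. The lower bound uses the low-degree method [16], which was applied to mixed sparse regression in [17].

Section 2 collects the properties of the matrices $A_i$. Section 3 presents the method and its analysis. Section 4 treats problems with few scenarios, and Section 5 concludes.

## 2. Preliminaries

Throughout, $n\ge2$ and $\|\cdot\|$ is the Euclidean norm. The rows of a matrix $X$, viewed as column vectors, are $X_i$. Its spectral, Frobenius and nuclear norms are $\|X\|_{\rm op}$, $\|X\|_F$ and $\|X\|_*$. The sub-Gaussian norm of a random variable is $\|\xi\|_{\psi_2}=\inf\{t>0:\mathbb E e^{\xi^2/t^2}\le2\}$. For a random vector, it is the supremum over its marginals in unit directions.

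**Assumption 1.** *Let $\sigma>0$ and $1\le\kappa\le K$ be known. The $kn$ rows of the matrices $(M_{2l}-M_{2l-1})/\sigma$, $l\in[k]$, are independent and have sub-Gaussian norm at most $K$. The second moment matrix $\Sigma_i$ of row $i$ does not depend on $l$, and $I\preceq\Sigma_i\preceq\kappa^2I$.*

Model (3) satisfies Assumption 1 with $\kappa=1$ after $\sigma$ is replaced by $\sqrt2\sigma$. The matrices $\Sigma_i$ need not be known. In Sections 2 and 3, $c$, $C$ and $C_1$ denote positive constants depending only on $K$.

**Definition 1.** *Let $\kappa,\eta\ge1$ and $0<\beta\le1/8$. The matrices $A_1,\dots,A_n$ are $(\kappa,\eta,\beta)$-spread if*

$$\sum_i\|X_i\|-\eta\|X\|_*\le\sum_i\|A_iX_i\|\le\kappa\sum_i\|X_i\|+\eta\|X\|_*\tag{5}$$

*for all $X\in\mathbb R^{n\times n}$, and*

$$\sum_{i\in T}\|A_iv\|+\beta\sqrt{|T|}\,\|v\|_1\ge\tfrac12|T|\,\|v\|\tag{6}$$

*for all $T\subseteq[n]$ and $v\in\mathbb R^n$.*

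**Proposition 1.** ([18], Theorems 1.3 and 4.1) *There is an absolute constant $C_0$ with the following properties.*

*(a) Let $A$ have $k$ independent rows with second moment $I$ and sub-Gaussian norm at most $K$. Then $Z(v)=\|Av\|-\sqrt k\|v\|$ satisfies $\|Z(v)-Z(v')\|_{\psi_2}\le C_0K^2\|v-v'\|$.*

*(b) Let a process on a bounded subset $\mathcal X$ of a Euclidean space satisfy $\|Y(v)-Y(v')\|_{\psi_2}\le L\|v-v'\|$. For $u\ge0$, with probability at least $1-e^{-u^2}$,*

$$\sup_{v,v'\in\mathcal X}|Y(v)-Y(v')|\le C_0L\big({\rm gw}(\mathcal X)+u\,{\rm diam}\,\mathcal X\big),$$

*where ${\rm gw}(\mathcal X)=\mathbb E\sup_{v\in\mathcal X}\langle g,v\rangle$ and $g$ is standard Gaussian.*

**Proposition 2.** *Let Assumption 1 hold and $k\ge C\ln n$. There is $C_1\ge1$ such that, with probability at least $1-3e^{-ck}$, the $A_i$ are $(\kappa,\eta,\beta)$-spread with*

$$\eta=4C_1\sqrt{n/k},\qquad\beta=3C_1\sqrt{2\ln(2n)/k}.$$

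**Proof of Proposition 2.** Put $Z_i(v)=\|A_iv\|-\|\Sigma_i^{1/2}v\|$ and $Y(X)=\sum_i|Z_i(X_i)|$. Proposition 1(a), applied to $\sqrt kA_i\Sigma_i^{-1/2}$, gives

$$\|Z_i(v)-Z_i(v')\|_{\psi_2}\le C\|v-v'\|/\sqrt k.$$

The same bound holds for $|Z_i|$. In particular, $\mathbb EY(X)\le C\sum_i\|X_i\|/\sqrt k$. The $Z_i$ are independent, so the increments of $Y-\mathbb EY$ have sub-Gaussian norm at most $C\|X-X'\|_F/\sqrt k$. By Proposition 1(b), for a bounded set $\mathcal X\ni0$, with probability at least $1-e^{-u^2}$,

$$Y(X)\le\frac{C_1}{\sqrt k}\Big(\sum_i\|X_i\|+{\rm gw}(\mathcal X)+u\sup_{X'\in\mathcal X}\|X'\|_F\Big)\quad\text{for all }X\in\mathcal X.\tag{7}$$

First let $\mathcal X$ be the nuclear unit ball and $u=\sqrt n$. On this ball, $\|X\|_F\le1$ and $\sum_i\|X_i\|\le\sqrt n$. Its width is the expected spectral norm of a Gaussian matrix, which is at most $2\sqrt n$. By homogeneity, $Y(X)\le\eta\|X\|_*$ for all $X$, and (5) follows.

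Next fix $T$ with $|T|=t\ge1$, and take

$$\mathcal X=\{\mathbf 1_Tv^T:\|v\|\le1,\ \|v\|_1\le\sqrt t/(2\beta)\},\qquad u=\sqrt{tk}/(6C_1).$$

Then ${\rm gw}(\mathcal X)\le t\sqrt{2\ln(2n)}/(2\beta)$. If $k\ge36C_1^2$, each of the three terms on the right of (7) is at most $t/6$. Hence $\sum_{i\in T}\|A_iv\|\ge t/2$ for all unit vectors with $\|v\|_1\le\sqrt t/(2\beta)$. For all other unit vectors, (6) is immediate.

The total failure probability is at most $e^{-n}+\sum_{t\ge1}n^te^{-tk/(36C_1^2)}$. For $k\ge C\ln n$ with $C$ large, this is at most $3e^{-ck}$, and $\beta\le1/8$. □

**Proposition 3.** *Suppose that (5) holds.*

*(a) For $h\ne0$ and $t\in(0,1)$, at most $\eta^2/t^2$ indices satisfy $\|A_ih\|\le(1-t)\|h\|$, and at most $\eta^2$ indices satisfy $\|A_ih\|\ge2\kappa\|h\|$.*

*(b) If $H$ has rows $H_i=A_i^Tu_i$ with $\|u_i\|\le1$, then there is a matrix $V$ with $\max_i\|V_i\|\le\kappa$ and $\|H-V\|_{\rm op}\le\eta$.*

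**Proof of Proposition 3.** (a) Let $X$ have rows $h/\|h\|$ at the $N$ indices in question and zero rows elsewhere. Then $\|X\|_*=\sqrt N$, and (5) gives $tN\le\eta\sqrt N$ and $\kappa N\le\eta\sqrt N$, respectively.

(b) For every $X$,

$$\langle H,X\rangle\le\sum_i\|A_iX_i\|\le\kappa\sum_i\|X_i\|+\eta\|X\|_*.$$

The right side is the support function of the compact convex set $\{V:\max_i\|V_i\|\le\kappa\}+\{E:\|E\|_{\rm op}\le\eta\}$. Therefore $H$ lies in this set. □

**Proposition 4.** *For $x\in\mathbb R^n$, let $S(x)=\{i:x_i>r(x)\}$. Then $f_i(x)\le2r(x)/\sigma$ for $i\in S(x)$, and $|x_i|\le r(x)$ for $i\notin S(x)$.*

**Proof of Proposition 4.** We always have $x_i\ge-r(x)$. If $x_i>r(x)$, then $\min\{x_i,w_i^j(x)\}=w_i^j(x)$, so $|w^j_i(x)|\le r(x)$ for every $j$. Now use (4). □

## 3. The Branching Nonsmooth Levenberg–Marquardt-Type Method and Its Convergence Analysis

Up to and including Theorem 1, we assume that the $A_i$ are $(\kappa,\eta,\beta)$-spread, and all arguments are deterministic. Set

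$$\alpha=10^{-4},\quad s=\lceil\eta^2(6\alpha^{-2}+32\ln n)\rceil,\quad\tau=\lceil64\beta^2s\rceil,\quad\gamma=\sqrt{1-(1-8\alpha)/\kappa^2}.$$

Let $J$ be the least integer with $\gamma^J\le1/(32\kappa)$. It depends only on $\kappa$, and $J=1$ when $\kappa=1$. If $s\le n$, let $f_{(s)}(x)$ denote the $s$-th smallest of $f_1(x),\dots,f_n(x)$.

At a point $z$, take the subgradients $H_i=A_i^T(A_iz-b_i)/f_i(z)$, with $H_i=0$ if $f_i(z)=0$. These vectors can be long, and a step based on one of them then makes little progress. We therefore correct them jointly, by choosing any $V$ with

$$\max_i\|V_i\|\le\kappa,\qquad\|H-V\|_{\rm op}\le2\eta.\tag{8}$$

This convex problem is feasible by Proposition 3(b). With the damping parameter $\nu_i=\kappa^2-\|V_i\|^2$, the Levenberg–Marquardt equation for $f_i=0$,

$$(V_iV_i^T+\nu_iI)d=-f_i(z)V_i,$$

is solved by $d_i=-f_i(z)V_i/\kappa^2$, a step of Polyak's type [19]. Define the set of branches

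$$\mathcal B(z)=\{z,z+d_1,\dots,z+d_n\}.$$

**Lemma 1.** *If $s\le n$, then for all $x,z\in\mathbb R^n$,*

$${\rm dist}(x,\mathcal B(z))\le\max\{\gamma\|z-x\|,\ f_{(s)}(x)/\alpha\}.$$

**Proof of Lemma 1.** Put $h=z-x$. Since $z\in\mathcal B(z)$, we may assume $f_{(s)}(x)<\alpha\|h\|$. By Proposition 3(a), at most $\eta^2/\alpha^2$ indices have $\|A_ih\|\le(1-\alpha)\|h\|$. By (8), at most $4\eta^2/\alpha^2$ indices have $|(H_i-V_i)^Th|\ge\alpha\|h\|$. As $s>5\eta^2/\alpha^2$, some index $i$ with $f_i(x)<\alpha\|h\|$ belongs to neither group.

Write $f=f_i(z)$. The triangle inequality gives $f\ge(1-2\alpha)\|h\|$. Convexity gives $H_i^Th\ge f-f_i(x)$, so $V_i^Th\ge f-2\alpha\|h\|$. Consequently,

$$\|h+d_i\|^2\le\|h\|^2-\frac{f(f-4\alpha\|h\|)}{\kappa^2}\le\Big(1-\frac{(1-2\alpha)(1-6\alpha)}{\kappa^2}\Big)\|h\|^2\le\gamma^2\|h\|^2.\qquad\square$$

Repeated branching would produce exponentially many points. The next lemma allows us to keep fewer than $n$. For $\delta>0$, call $z$ *$\delta$-admissible* if $f_i(z)\le\delta/10$ for at least $s/2$ indices.

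**Lemma 2.** *A set of $\delta$-admissible points with pairwise distances at least $2\delta/5$ has fewer than $n$ elements.*

**Proof of Lemma 2.** Suppose that there are $n$ such points. Say that $z$ covers $i$ if $f_i(z)\le\delta/10$.

Consider any subfamily of $L$ points, and let $N$ be the number of indices it covers at least twice. For each such $i$, choose two points $z,z'$ of the subfamily that cover it, and put $X_i=(z-z')/\|z-z'\|$. Let all other rows of $X$ be zero. Then $\|A_iX_i\|\le1/2$ and ${\rm rank}\,X\le L$, so $\|X\|_*\le\sqrt{LN}$. From (5), $N/2\le\eta\sqrt{LN}$, that is,

$$N\le4\eta^2L.\tag{9}$$

Let $N_d$ be the number of indices covered by at least $d$ of the $n$ points. For $2\le d\le n$, select each point independently with probability $2/d$. An index counted by $N_d$ is covered by at least two selected points with probability at least

$$1-(1-2/d)^{d-1}(3-2/d)\ge1-3e^{-2}>\tfrac12.$$

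Taking expectations in (9) gives $N_d\le16\eta^2n/d$. Hence

$$\frac{ns}2\le\sum_{d=1}^nN_d\le n+16\eta^2n\ln n,$$

which contradicts the choice of $s$. □

We can now state the method.

**Method 1.** Choose $\varepsilon\in(0,1)$. Let $\delta_0\ge1$ be the least power of two with $\delta_0\ge4\max_i\|b_i\|$. Set $\delta=\delta_0$ and $\mathcal L=\mathcal C=\{0\}$.

*Step 1.* For every $T\subseteq[n]$ with $1\le|T|\le\tau$, add to $\mathcal L$ a point $z_T$ that minimizes

$$\sum_{i\in T}f_i(z)+\beta\sqrt{|T|}\,\|z\|_1\tag{10}$$

up to an additive error $\varepsilon/4$. If $s>n$, return $\mathcal L$.

*Step 2.* If $\delta\le\varepsilon$, return $\mathcal L$.

*Step 3.* Repeat $J$ times: replace $\mathcal C$ by $\bigcup_{z\in\mathcal C}\mathcal B(z)$. Each point may be rounded, with an error of norm at most $\delta/(480\kappa J)$.

*Step 4.* Discard the points of $\mathcal C$ that are not $\delta$-admissible. Among the others, keep a maximal subset with pairwise distances at least $2\delta/5$, and add it to $\mathcal L$. Halve $\delta$ and go to Step 2.

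**Theorem 1.** *Let the $A_i$ be $(\kappa,\eta,\beta)$-spread. For arbitrary $q_1,\dots,q_m$, the output of Method 1 satisfies the global error bound*

$${\rm dist}(x,\mathcal L)\le\Big(n+\frac{64\kappa}{\alpha\sigma}\Big)r(x)+\varepsilon\qquad\text{for all }x\in\mathbb R^n.\tag{11}$$

*The method solves at most $(n+1)^\tau$ problems (10) and makes at most $\lceil\log_2(\delta_0/\varepsilon)\rceil$ passes through Steps 3 and 4. Each pass solves fewer than $(n+1)^J$ problems (8) and adds fewer than $n$ points to $\mathcal L$.*

**Proof of Theorem 1.** The counts follow from Lemma 2 and $|\mathcal B(z)|\le n+1$. To prove (11), fix $x$ and write $r=r(x)$ and $S=S(x)$. If $S=\emptyset$, then $\|x\|\le nr$ and $0\in\mathcal L$. Two cases remain.

(I) Suppose $1\le|S|<s$. Put $t=\lceil64\beta^2|S|\rceil$. Then $t\le\min\{\tau,|S|\}$, so Step 1 treats some $T\subseteq S$ with $|T|=t$. Let $h=z_T-x$ and $\lambda=\beta\sqrt t$. Comparing the values of (10) at $z_T$ and $x$, and using Proposition 4, we get

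$$\sum_{i\in T}\|A_ih\|\le\frac{4tr}\sigma+\lambda(\|x\|_1-\|x+h\|_1)+\frac\varepsilon4.$$

Since $|x_i|\le r$ outside $S$,

$$\|x\|_1-\|x+h\|_1\le2\|h_S\|_1-\|h\|_1+2nr.$$

Combining these inequalities with (6) yields

$$\frac t2\|h\|\le\frac{4tr}\sigma+2\lambda\sqrt{|S|}\,\|h\|+2\lambda nr+\frac\varepsilon4.$$

By the choice of $t$, we have $2\lambda\le2\lambda\sqrt{|S|}\le t/4$. Thus $\|h\|\le16r/\sigma+nr+\varepsilon$.

(II) Suppose $|S|\ge s$. Then $s\le n$, and $\varphi:=f_{(s)}(x)\le2r/\sigma$. It suffices to show that

$${\rm dist}(x,\mathcal L)\le\delta_*:=\max\{32\kappa\varphi/\alpha,\ \varepsilon\}.$$

Since $s>4\eta^2$, Proposition 3(a) gives an index with $f_i(x)\le\varphi$ and $\|A_ix\|\ge\|x\|/2$. Hence $\|x\|\le2\varphi+\delta_0/2\le\max\{\delta_*,\delta_0\}$. If $\delta_0\le\delta_*$, we are done. Otherwise the first pass starts with ${\rm dist}(x,\mathcal C)\le\delta$.

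Consider any pass that starts with ${\rm dist}(x,\mathcal C)\le\delta$ and $\delta>\delta_*$. By Lemma 1, Step 3 produces a point $z$ with

$$\|z-x\|\le\max\{\gamma^J\delta,\varphi/\alpha\}+\frac\delta{480\kappa}\le\frac\delta{30\kappa}.$$

By Proposition 3(a), at least $s-\eta^2\ge s/2$ indices satisfy

$$f_i(z)\le\varphi+2\kappa\|z-x\|\le\delta/10.$$

So $z$ is $\delta$-admissible. By maximality, Step 4 keeps a point within $2\delta/5$ of $z$, and therefore within $\delta/2$ of $x$. The inequality ${\rm dist}(x,\mathcal C)\le\delta$ is thus preserved until $\delta\le\delta_*$. The method does not stop earlier, and $\mathcal C\subseteq\mathcal L$ after each pass. □

Our main result follows.

**Theorem 2.** *Let Assumption 1 hold with $k=\min\{n,\lfloor m/2\rfloor\}\ge C\ln n$, and put*

$$\mathcal T=n^{C(1+n\ln^2n/m^2)}.$$

*With probability at least $1-3e^{-ck}$, the following statements hold simultaneously for all $q_1,\dots,q_m$ and $\varepsilon\in(0,1)$.*

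*(a) Method 1 solves at most $\mathcal T\log_2(2\delta_0/\varepsilon)$ convex subproblems, and ${\rm dist}(x,\mathcal L)\le(n+C/\sigma)r(x)+\varepsilon$ for all $x$.*

*(b) Let $\Lambda\ge1$ bound the norms of the rows of all $M_j$. Then*

$$\min_{z\in\mathcal L}r(z)\le\big(1+\Lambda(n+C/\sigma)\big)\inf_{x\in\mathbb R^n}r(x)+\Lambda\varepsilon.$$

*(c) Problem (1) has finitely many solutions. If the data, $\sigma^2$ and $\kappa$ are rational, then all solutions can be computed exactly, or their absence reported, in time $\mathcal T$ times a polynomial in the input length.*

*In particular, for fixed $K$, the time in (c) is polynomial when $m\ge\sqrt n\ln n$.*

**Proof of Theorem 2.** We work on the event of Proposition 2, which does not involve the $q_j$. There $\tau\le1+Cn\ln^2n/k^2$ and $J\le C$, so Theorem 1 gives (a). Since $r$ is $\Lambda$-Lipschitz, (b) follows.

The solution set is the union, over $S\subseteq[n]$, of the polyhedra

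$$Q_S=\{x\ge0:\ x_i=0\ (i\notin S),\ \ w^j(x)\ge0\text{ and }w^j(x)_S=0\ (j\in[m])\}.$$

By Theorem 1, this set is covered by $O(\log(1/\varepsilon))$ balls of radius $\varepsilon$ as $\varepsilon\to0$. It therefore contains no segment, and each $Q_S$ has at most one point.

Now let the data be rational, and round $\eta$ and $\beta$ slightly upward to rationals. We check that each operation of Method 1 takes time polynomial in the input length and $\log(1/\varepsilon)$.

The minimizers of (10) lie in the $\ell_1$ ball of radius $\sum_i\|b_i\|/\beta$. The feasible set of (8) lies in the Frobenius ball of radius $\kappa\sqrt n$. It contains the ball of radius $1/(2n)$ about $(1-1/(2\kappa n))V$, where $V$ is given by Proposition 3(b). Hence both problems can be solved by the ellipsoid method [20], with square roots evaluated to polynomially many bits. The rounding in Step 3 keeps all points on a dyadic grid of polynomial bit length. After squaring, the tests in Step 4 are rational comparisons.

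A solution $x^*$ is the only point of some $Q_S$. By Cramer's rule, its positive entries are at least $2^{-p}$, where $p$ is a fixed polynomial in the input length. Run Method 1 with $\varepsilon=2^{-p}/3$. Some $z\in\mathcal L$ then has $\|z-x^*\|\le\varepsilon$, and $\{i:z_i>\varepsilon\}$ is the support of $x^*$. For each $z\in\mathcal L$, solve the linear feasibility problem $Q_S$ with $S=\{i:z_i>\varepsilon\}$. This returns exactly the solutions of (1). □

**Remark 1.** In model (3), if $m\ge C\sqrt n\ln n$ and $n$ is large, then $\tau=J=1$. Method 1 then solves $n$ problems (10), and at most $n$ problems (8) for each bit of accuracy.

## 4. Results and Examples for Few Scenarios

We now ask what happens when $m$ is much smaller than $\sqrt n$. We first show that the number of solutions is already small for $m=2$.

**Theorem 3.** *Let $m\ge2$. For Lebesgue-almost every pair $(M_1,M_2)$, and for all choices of the remaining data, the nonzero solutions of (1) are linearly independent. In particular, there are at most $n+1$ solutions.*

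**Proof of Theorem 3.** Exclude the null set on which $M_1$ has a vanishing principal minor. Distinct solutions then have distinct supports.

Suppose that $x^1,\dots,x^L$ is a minimal dependent set of nonzero solutions. Then $L\ge2$ and $\sum_lc_lx^l=0$ with all $c_l\ne0$. The matrix $Z=(c_1x^1,\dots,c_Lx^L)$ has kernel spanned by $\mathbf 1$. Put

$$I_i=\{l:Z_{il}\ne0\},\qquad U=\{i:I_i\ne\emptyset\},\qquad P=\sum_{i\in U}(|I_i|-1).$$

The rows of $Z$ sum to zero, so $|I_i|\ge2$ on $U$. Hence $P\ge|U|\ge{\rm rank}\,Z=L-1$. Complementarity gives

$$\big((M_jZ)_{il}\big)_{l\in I_i}\in{\rm span}\{(c_l)_{l\in I_i}\},\qquad i\in U,\ j=1,2.\tag{12}$$

This condition does not involve the $q_j$. It is invariant under separate scalings of $Z$ and $c$, so we normalize both.

Fix $L\le n+1$ and the pattern $(I_i)$; there are finitely many choices. The normalized pairs $(Z,c)$ with this pattern, with $\ker Z={\rm span}\{\mathbf 1\}$ and with all $c_l\ne0$, form a semialgebraic set of dimension at most $P+L-2$. The part with $\mathbf 1^Tc=0$ has dimension at most $P+L-3$.

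Now fix $(Z,c)$. As row $i$ of $M_j$ varies, row $i$ of $M_jZ$ ranges over $\mathbf 1^\perp$. Thus (12) imposes $|I_i|-1$ independent linear conditions on that row. The only exception is when $I_i=[L]$ and $\mathbf 1^Tc=0$, in which case it imposes $L-2$. Let $t$ be the number of exceptional indices $i$. The pairs $(M_1,M_2)$ satisfying (12) form a subspace of codimension $2P-2t$.

If $t=0$, this codimension exceeds $P+L-2$. If $t\ge1$, then $\mathbf 1^Tc=0$. Since the supports are distinct, some $i$ has $2\le|I_i|<L$. Therefore $L\ge3$ and $P\ge t(L-1)+1$, and

$$2P-2t\ge P+t(L-3)+1>P+L-3.$$

In both cases, the codimension exceeds the dimension of the corresponding set of parameters $(Z,c)$. The union of these subspaces is therefore semialgebraic of dimension less than $2n^2$, and so it is a null set. □

**Example 1.** Let $m\ge2$, let every $M_j$ be close to $-I$, and put $(q_j)_i=-(M_j)_{ii}$. Then $0$ and the $n$ coordinate vectors solve (1), so Theorem 3 is sharp on an open set of matrices.

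When all $M_j=-I$, the function $\theta$ in (2) has exactly $2^n$ feasible zeros, one for each $x\in\{0,1\}^n$. It is positive on the feasible part of the sphere of radius $1/4$ about each zero. By continuity, for all nearby matrices, (2) has a local minimizer inside each of these spheres. For almost all such matrices, Theorem 3 shows that at least $2^n-n-1$ of these minimizers do not solve (1). Thus stationarity in (2) does not suffice in model (3) with small $\sigma$, however large the fixed number $m$ is.

The next example hides a solution in the noise. From here on, $c$ and $C$ are absolute constants.

**Example 2.** Let $n=2N$, $m\ge2$ and $0<\sigma\le1/n$. Let $D\ge1$ be an integer with $m^2D\le cn$, and put $a=\lceil\sqrt{nD}\rceil$. For small $c$, we have $\pi:=a/N\le1/2$. Let $E$ be block diagonal with $N$ all-ones blocks of order two, and set

$$M_0=\tfrac2a\mathbf 1\mathbf 1^T-E,\qquad M_j=M_0+\sigma G_j,$$

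where the $G_j$ are independent standard Gaussian matrices.

Independently, choose a uniform $a$-element set $R\subseteq[N]$, and then a uniform point $\vartheta$ of $\{\vartheta\in[-1,1]^R:\|\vartheta\|^2=a/2\}$. Define $x,u\in\mathbb R^n$ as follows.

- For $p\in R$, put $x_{2p-1}=(1+\vartheta_p)/2$, $x_{2p}=(1-\vartheta_p)/2$ and $u_{2p-1}=u_{2p}=1$.
- For all other indices, put $x_i=0$ and $u_i=-\pi/(1-\pi)$.

Let $\bar x=(a/n)\mathbf 1$. The number $\rho^2=\|x-\bar x\|^2=3a/4-a^2/n$ is deterministic and lies in $[a/2,a]$. Put $y=(x-\bar x)/\rho$ and

$$q_j=-\mathbf 1-\sigma(G_j\bar x+\rho\zeta_j).$$

With independent standard Gaussian variables $\xi_{ji}$, define two distributions of the data by

$$\mathbb P:\ \ \zeta_{ji}=u_i(G_jy)_i+\sqrt{1-u_i^2}\,\xi_{ji},\qquad\qquad\mathbb Q:\ \ \zeta_{ji}=\xi_{ji}.$$

Under both, the matrices follow (3) with the same $M_0$.

**Theorem 4.** *In Example 2, Problem (1) is solvable under $\mathbb P$ and unsolvable under $\mathbb Q$, each with probability at least $1-mne^{-n/2}$. Nevertheless, every real polynomial $F$ of degree at most $D$ in the entries of the $M_j$ and $q_j$ satisfies*

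$$(\mathbb E_{\mathbb P}F-\mathbb E_{\mathbb Q}F)^2\le C\sqrt{\frac{m^2D}n}\ {\rm Var}_{\mathbb Q}F.\tag{13}$$

**Proof of Theorem 4.** (I) We first check solvability. Since $\mathbf 1^Tx=a$,

$$w^j(x)=\mathbf 1-Ex+\sigma\rho(G_jy-\zeta_j).$$

Under $\mathbb P$, this vanishes on the pairs in $R$. Given $(R,\vartheta)$, each other entry is $1$ plus a centered Gaussian variable of variance at most $4\sigma^2\rho^2\le1/n$. A union bound shows that $x$ is a solution with the stated probability.

Under $\mathbb Q$, we have $(q_1)_1<0$ with probability at least $1-e^{-n/2}$, and then $0$ is not a solution. A solution with support $S\ne\emptyset$ would place $((q_1)_S,(q_2)_S)$ in a subspace of $\mathbb R^{2|S|}$ of dimension at most $|S|$, determined by the matrices. This has probability zero.

(II) The data are a fixed affine function of $(G,\zeta)$, which is standard Gaussian under $\mathbb Q$. Expand $F$ in the orthonormal Hermite polynomials $h$ of $(G,\zeta)$. By the Cauchy–Schwarz inequality, it suffices to bound

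$$\Gamma=\sum_{1\le\deg h\le D}(\mathbb E_{\mathbb P}h)^2.$$

Condition on $(R,\vartheta)$. Under $\mathbb P$, the $mn$ vectors $(g,\zeta_{ji})$, where $g$ is row $i$ of $G_j$, are independent. They satisfy

$$\mathbb E\exp\big(v^Tg+t\zeta_{ji}-\tfrac12(\|v\|^2+t^2)\big)=\exp(tu_iv^Ty).$$

Comparing coefficients shows that $\mathbb E[h_\nu(g)h_l(\zeta_{ji})]$ equals $u_i^ly^\nu\sqrt{l!/\nu!}$ if $|\nu|=l$, and is zero otherwise.

Let primes denote an independent copy of $(R,\vartheta)$ and the quantities derived from it. By the multinomial theorem,

$$\Gamma=\sum_{1\le d\le D/2}\mathbb E\big[(y^Ty')^dB_d\big],\tag{14}$$

where $B_d$ is the coefficient of $t^d$ in $\prod_i(1-u_iu_i't)^{-m}$.

(III) Put

$$P_1=\sum_iu_iu_i',\qquad P_2=\sum_i(u_iu_i')^2,\qquad W=2+\frac{m|P_1|}d+\sqrt{\frac{mP_2}d}.$$

For complex $|z|\le1/2$, we have $|\log(1-z)+z|\le|z|^2$. On the circle $|t|=1/W$, the product therefore has modulus at most $\exp(m|P_1|/W+mP_2/W^2)\le e^{2d}$. Cauchy's estimate gives $|B_d|\le(e^2W)^d$.

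Let $\ell=|R\cap R'|$, $\mu=\mathbb E\ell=a^2/N$ and $\Theta=\sum_{p\in R\cap R'}\vartheta_p\vartheta_p'$. Direct calculation gives

$$y^Ty'=\frac{\ell-\mu+\Theta}{2\rho^2},\qquad P_1=\frac{2(\ell-\mu)}{(1-\pi)^2}.$$

Since $u_i^2\le4\pi^2$ outside the pairs in $R$,

$$P_2\le2(\ell+8a\pi^2+16N\pi^4)\le2\ell+16\mu.$$

Hoeffding's comparison of sampling with and without replacement ([21], Theorem 4) and Bernstein's inequality give $\|\ell-\mu\|_{L^{2d}}\le C\sqrt{d(\mu+d)}$. In particular, $\|\ell\|_{L^{2d}}\le C(\mu+d)$. Given $R$ and the absolute values of the $\vartheta_p$, their signs are independent and uniform. Khintchine's inequality thus gives $\|\Theta\|_{L^{2d}}\le C\sqrt{d(\mu+d)}$. It follows that

$$\|y^Ty'\|_{L^{2d}}\le\frac{C\sqrt{d(\mu+d)}}a,\qquad\|W\|_{L^{2d}}\le Cm\sqrt{\frac{\mu+d}d}.$$

By the Cauchy–Schwarz inequality, the $d$-th term of (14) is at most $(Cm(\mu+d)/a)^d$. Finally, $(\mu+d)/a\le5\sqrt{D/n}$. For small $c$, summing the geometric series gives $\Gamma\le Cm\sqrt{D/n}$, which proves (13). □

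**Remark 2.** If $D=o(n/m^2)$, then by (13) the two means of any polynomial of degree $D$ differ by a vanishing fraction of its standard deviation. In the low-degree method, degree $D$ is taken to represent time $\exp(D)$, up to logarithmic factors in the exponent [16]. In that sense, Theorems 2 and 4 match. This correspondence is a heuristic, and Theorem 4 does not exclude every faster algorithm.

## 5. Conclusions

When every matrix entry carries independent sub-Gaussian noise, about $\sqrt n\log n$ scenarios can replace monotonicity in the SLCP with finitely many elements. With high probability, all solutions of a rational instance can then be found in polynomial time, for any nominal matrix and any right-hand sides. Two generic scenarios already leave at most $n+1$ solutions, but low-degree polynomials can fail to detect a solution when $m=o(\sqrt n)$.

The results are theoretical, and the constants in Method 1 have not been optimized. The analysis does not cover problems in which only a few entries are random, such as the refinery problem in [11], or a different arbitrary nominal matrix for every scenario. These cases remain open, as does a lower bound based on a standard complexity assumption.
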